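\documentclass[journal,twocolumn,comsoc]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathsf X}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Disjoint Pools are Optimal for Nonadaptive Quantum Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine, including the leading constant, how many pooled tests are needed to find $k$ defectives among $n$ items when all tests are made in one round but may be made in quantum superposition. For $k\to\infty$ with $k=o(n)$ the answer is $k/\log 2$, however large $n$ is. For $k\sim pn$ it is $c(p)n$ for an explicit function $c$, and pooling beats individual testing exactly when $p<1/2$. At the threshold, a superposition of designs with disjoint pools succeeds with probability above $0.7$. Below it, the success probability of every algorithm tends to zero.
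\end{abstract}

\section{Introduction}

In group testing, a set $\K$ of $k$ defective items is hidden among $n$ items. A test on a pool of items is positive if the pool meets $\K$ and negative otherwise, and the task is to recover $\K$ from few tests \cite{dorfman,survey}. Testing is \emph{nonadaptive} if no pool depends on the outcome of another test.

Aldridge \cite{aldridge} proved that, when each item is defective independently with a constant probability $p$, no nonadaptive design with fewer than $n$ tests has vanishing error probability. The obstruction is a \emph{totally disguised} item, all of whose tests contain some other defective. The same obstruction gives the tight bound $k\log k/(\log 2)^2$ when $k=n^{a}$ with $a$ close to $1$ \cite{CGHL}, and the order $\min\{k\log n,n\}$ in general \cite{BPS}. (Logarithms are natural.)

When the test is carried out by a circuit, for instance in learning which variables a disjunction depends on, it can be applied to a superposition of pools. We ask what becomes of the obstruction in that case. Two quantum models should be distinguished.
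\begin{itemize}
\item \emph{Adaptive quantum testing.} Ambainis and Montanaro \cite{AM} removed the dependence on $n$, using $O(k)$ tests on average when $k$ is known. Belovs \cite{belovs} showed that the optimal order is $\sqrt k$, and Montanaro and Shao \cite{MS} gave a time-efficient algorithm.
\item \emph{Nonadaptive quantum testing.} All tests are made at once, on a state prepared in advance \cite{montanaro,KLPY}. This is our subject.
\end{itemize}
In the second model, van Dam's algorithm \cite{vandam} uses $n/2+O(\sqrt n)$ individual tests in superposition, which is optimal for individual tests \cite{FGGS}. Running the subroutine of \cite{AM} many times in parallel uses $O(k\log k)$ tests. These are the best upper bounds we know of. No-go results for nonadaptive algorithms appear in \cite[Section 7]{belovs}, and a lower bound of order $k$ follows from the adversary method of \cite{KLPY}. We claim no novelty for that order.

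We show that disguised items still decide the problem, but at a different level. Classically, almost no item may be disguised. In superposition, \emph{half} of the items may be disguised, and no more.

To state this, write $q=1-p$. Suppose a fraction $x_w$ of the items is divided into disjoint pools of size $w$, and the remaining items are not tested. The least number of tests per item that leaves half of the items undisguised is
\begin{equation}\label{lp}
c(p)=\min\Big\{\sum_{w\ge1}\frac{x_w}{w} : \sum_w x_w\le1,\ \sum_w x_wq^{w-1}\ge\frac12\Big\},
\end{equation}
where $x_w\ge0$. Put $\gamma(p)=c(p)/p$ for $p\in(0,1)$, and $\gamma(0)=1/\log2$.

\begin{theorem}\label{main}
Suppose there are exactly $k$ defectives, where $k$ is known, $k\to\infty$ and $k/n\to p\in[0,1)$.
\begin{enumerate}
\item Some nonadaptive quantum algorithm with $(1+o(1))\gamma(p)k$ tests finds every defective set with probability at least $1/\sqrt2-o(1)$.
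\item Fix $\epsilon\in(0,1)$. For any nonadaptive quantum algorithm with at most $(1-\epsilon)\gamma(p)k$ tests, the probability of finding a uniformly random defective set tends to $0$.
\end{enumerate}
\end{theorem}

Since $1/\sqrt2>2/3$, the nonadaptive bounded-error quantum query complexity is $(1+o(1))\gamma(p)k$. We solve \eqref{lp} explicitly in Lemma~\ref{line}. It gives $c(p)=1/2$ for $p\ge1/2$ and $c(p)<1/2$ for $p<1/2$, so individual tests are asymptotically optimal exactly when $p\ge1/2$. Table~\ref{tab} compares $c(p)$ with the binary entropy $H(p)$, a lower bound for classical testing even when it is adaptive.

\begin{table}[b]
\caption{Tests per item in the linear regime}\label{tab}
\centering
\begin{tabular}{l|ccccc}
$p$ & 0.01 & 0.1 & 0.2 & 0.3 & 0.5\\ \hline
Classical, nonadaptive & 1 & 1 & 1 & 1 & 1\\
Counting bound $H(p)$ & 0.081 & 0.469 & 0.722 & 0.881 & 1\\
Quantum, nonadaptive & 0.014 & 0.132 & 0.244 & 0.341 & 0.5
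\end{tabular}
\end{table}

When $k=o(n)$, the optimal algorithm is very simple and decodes each item separately. Doubling it gives vanishing error.

\begin{theorem}\label{simple}
Let $k\to\infty$, with any $n\ge k$. There is a polynomial-time nonadaptive quantum algorithm with $\lceil k/\log2\rceil$ tests that never reports a nondefective item and has error probability at most $(1-\log2)\log2+o(1)<0.22$. Two parallel copies have error probability $O(1/k)$. The last statement also holds if each item is defective independently with probability $k/n$.
\end{theorem}

Our converse combines the disguise bound of \cite{aldridge,AJM} with dimension counting as in \cite{FGGS}, after discarding large tests and heavily tested items as in \cite{CGHL,BPS}. The decoder in Theorem~\ref{simple} is Fourier sampling, used for single pools in \cite{AM}. The new ingredient in the algorithms is to superpose whole partitions of the items, tuned so that the phases of disguised and undisguised items cancel.

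\section{Definitions and notation}

\begin{definition}
A \emph{design} $\X$ is a list of pools $S_1,\dots,S_T\subseteq\{1,\dots,n\}$, with sizes $w_t=|S_t|$. Its \emph{phase} is
\[ f_\X(\K)=(-1)^{\#\{t\,:\,S_t\cap\K\ne\emptyset\}}. \]
A \emph{quantum test} is the unitary map $\ket S\ket b\mapsto\ket S\ket{b\oplus y}$, where $y=1$ if $S$ meets $\K$ and $y=0$ otherwise. A \emph{nonadaptive quantum algorithm} prepares a state that does not depend on $\K$, applies $T$ quantum tests to $T$ separate registers, and makes a measurement whose outcome is its estimate of $\K$. Arbitrary workspace is allowed.
\end{definition}

We may assume that the initial state is pure. Write each answer bit in the basis $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. A test fixes $\ket S\ket+$ and multiplies $\ket S\ket-$ by $(-1)^y$. Assign to each basis state the design that lists its pools, with a pool replaced by $\emptyset$ if its answer bit is $\ket+$. Grouping basis states by design, the state after testing is
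\begin{equation}\label{state}
\psi_\K=\sum_\X\sqrt{\mu(\X)}\,f_\X(\K)\,e_\X .
\end{equation}
Here $\mu$ is a probability distribution on designs with $T$ tests, and the $e_\X$ are orthonormal and independent of $\K$. Conversely, every such $\mu$ is realised by some algorithm.

\begin{definition}
An item is \emph{totally disguised} if every pool containing it contains some other item that is defective. This includes items that are in no pool. For a set $\A$ of items, a pool is \emph{$\A$-negative} if it misses $\A$. We write $U(\A)$ for the number of items that lie in at least one $\A$-negative pool.
\end{definition}

We use the following consequence of the FKG inequality.

\begin{lemma}[\cite{aldridge,AJM}]\label{fkg}
If items are defective independently with probability $p$, then item $v$ is totally disguised with probability at least $\prod_{t:v\in S_t}(1-q^{w_t-1})$.
\end{lemma}

The next lemma solves \eqref{lp}. It also shows that nothing is gained by placing an item in several pools. Let $m=\lfloor1/p\rfloor$, which maximises $wq^{w-1}$ over positive integers $w$. Let $\ell$ be the largest integer with $q^{\ell-1}\ge1/2$.

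\begin{lemma}\label{line}
Let $p\in(0,1)$.
\begin{itemize}
\item[(a)] If $m\le\ell$, then \eqref{lp} is solved using pools of size $m$ only, and $c(p)=1/(2mq^{m-1})$.
\item[(b)] If $m>\ell$, it is solved by placing every item in a pool of size $\ell$ or $\ell+1$, and
\[ c(p)=\frac1{\ell+1}+\frac{1/2-q^\ell}{p\ell(\ell+1)q^{\ell-1}}. \]
\end{itemize}
In both cases $\sum_wx_wq^{w-1}=1/2$. Moreover, there are $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta c(p)=1/2$ and $\beta c(p)\ge1/5$ such that, for all $\Delta\ge0$ and positive integers $w_1,\dots,w_\Delta$,
\begin{equation}\label{multi}
1-\prod_{i=1}^\Delta(1-q^{w_i-1})\le\alpha+\beta\sum_{i=1}^\Delta\frac1{w_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
In each case, the stated pool sizes can be mixed so that $\sum_wx_wq^{w-1}=1/2$, and the cost is then the stated value $c$. Inequality \eqref{multi} with $\Delta=1$ shows that every feasible point has $1/2\le\alpha+\beta\sum_wx_w/w$. So it is enough to prove the last assertion with $c$ in place of $c(p)$.

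In case (a), take $\alpha=0$ and $\beta=mq^{m-1}$. Then $q^{w-1}\le\beta/w$ for all $w$, and \eqref{multi} is the union bound.

In case (b) we have $p\le1/2$. Hence $\ell\ge2$ and $p\le1/(\ell+1)\le1/3$. Put
\[ \beta_w=pw(w+1)q^{w-1},\quad \beta=\beta_\ell,\quad g(w)=q^{w-1}-\beta/w, \]
and $\alpha=g(\ell)=q^{\ell-1}(1-p(\ell+1))\ge0$. We have
\[ g(w+1)-g(w)=\frac{\beta-\beta_w}{w(w+1)}. \]
The ratio $\beta_{w+1}/\beta_w=q(w+2)/w$ is decreasing in $w$, and is at least $1$ for $w\le\ell$. So $g$ increases up to $g(\ell)=g(\ell+1)$, then decreases, and finally increases to $0$. Thus $g(w)\le\alpha$ for all $w$, which is \eqref{multi} for $\Delta=1$. Equality at $\ell$ and $\ell+1$ gives $\alpha+\beta c=1/2$.

Next we bound $\beta$ from below. Let $y=\log2/\log(1/q)$, so that $y<\ell$. Since $\log(1/q)\le p/\sqrt q<2p$, the function $w(w+1)q^{w-1}$ is increasing on the real interval $(0,\ell]$, and $py\ge\sqrt q\log2$. Therefore
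\begin{equation}\label{beta}
p\beta\ge\frac{py(py+p)}{2q}\ge0.24+0.34p .
\end{equation}
As $c\ge1/(\ell+1)\ge p$, this gives $\beta c\ge1/5$.

Let $u=q^{m-1}$ and $r=\beta/(mu)$. We claim that $1-r\le u$. Since $pm\le1$, it suffices that $u(1-u)\le p\beta$. For $p\ge0.03$ this follows from \eqref{beta}, because $u(1-u)\le1/4$. For $p<0.03$ we have $u\le q^{1/p-2}<0.392$, so $u(1-u)<0.24$.

Now write $u_i=q^{w_i-1}$. By the choice of $m$, we have $\beta/w_i\ge ru_i$. If some $u_i$, say $u_1$, is at least $1-r$, then the left side of \eqref{multi} is at most
\[ u_1+(1-u_1)\sum_{i\ge2}u_i\le\alpha+\frac\beta{w_1}+\sum_{i\ge2}\frac{\beta}{w_i}. \]
Otherwise all $u_i$ lie in $[0,1-r]$. The function $1-\prod_i(1-u_i)-r\sum_iu_i$ is multilinear, so it is maximised at a vertex of this cube. Its value there is $1-r^h-hr(1-r)$ for some integer $h\ge0$, and this is largest at $h=1$. The value is therefore at most
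\[ (1-r)^2\le u(1-r)=g(m)\le\alpha, \]
which proves \eqref{multi}.
\end{IEEEproof}

Near any $p>0$ only boundedly many pool sizes occur, so \eqref{lp} is a finite, strictly feasible linear program with continuous coefficients. Hence $c$ is continuous. As $p\to0$, case (b) applies, with $1/(\ell+1)\le c(p)\le1/\ell$ and $p\ell\to\log2$. So $\gamma$ is continuous on $[0,1)$.

\section{Proofs of the main theorems}

\subsection{The converse}

We first show that, below the threshold, every design leaves noticeably fewer than half of the items undisguised. Throughout this subsection $T\le(1-\epsilon)\gamma(p)k$, so $T=O(k)$.

\begin{lemma}\label{conc}
Fix $j$, and let $\A$ be a uniformly random set of $k-j$ items. Uniformly over designs with $T$ tests,
\[ U(\A)\le\Big(\frac12-\frac\epsilon{20}\Big)(n-|\A|) \]
with probability $1-o(1)$.
\end{lemma}

\begin{IEEEproof}
Let $\A'$ contain each item independently with probability $p'=(1-k^{-1/4})k/n$, and put $q'=1-p'$. We can couple the two sets so that $\A'\subseteq\A$ with probability $1-o(1)$. In that event $U(\A)\le U(\A')$.

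Let $W=k^{1/8}$ and $D=k^{1/4}$. Delete all pools of size greater than $W/p'$. The expected number of items in those deleted pools that are $\A'$-negative is at most $TW\e^{-W}/p'=o(n)$. Then remove from all pools every item that lies in more than $D$ of the remaining pools. There are at most $TW/(p'D)=o(n)$ such items. Let $U'$ be the value of $U(\A')$ for the resulting design. A negative pool stays negative when items are removed from it, so $U(\A')\le U'+o(n)$ with probability $1-o(1)$.

An item is counted by $U'$ exactly when it is outside $\A'$ and is not totally disguised, and these two events are independent. Apply Lemmas~\ref{fkg} and~\ref{line} at $p'$, and sum over the items. A nonempty pool of size $w$ contributes $1/w$ to each of $w$ items, so
\[ \E U'\le q'(\alpha n+\beta T). \]
By continuity of $\gamma$, we have $T\le(1-\epsilon/2)c(p')n$ for large $n$. Hence $\E U'\le q'n(1/2-\epsilon/10)$.

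Changing the status of one item changes $U'$ by at most $DW/p'$. The Efron--Stein inequality \cite{BLM} gives
\[ \Var U'\le np'(DW/p')^2=O(n^2k^{-1/4}). \]
The lemma follows from Chebyshev's inequality, since $q'n\sim n-|\A|\sim(1-p)n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}, part 2]
The idea is to reveal all but $j$ bits of information about $\K$. We then show that the states for the $2^j$ remaining candidates lie almost entirely in a space of much smaller dimension.

Fix $j$ and put $\delta=\epsilon^2/400$. Choose a uniformly random set $\A$ of $k-j$ items. Then choose $2j$ distinct random items $v_{i,0},v_{i,1}$, for $1\le i\le j$, outside $\A$. For $z\in\{0,1\}^j$ let
\[ \K_z=\A\cup\{v_{1,z_1},\dots,v_{j,z_j}\}. \]
If $z$ is uniform, then $\K_z$ is a uniform set of size $k$.

Given a design, let $N(v)$ be the number of $\A$-negative pools containing $v$. Define $a\in\{0,1\}^j$ by $a_i=N(v_{i,0})+N(v_{i,1})\bmod2$. Call the design \emph{good} if
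\begin{itemize}
\item[(i)] no $\A$-negative pool contains two of the $2j$ chosen items, and
\item[(ii)] $a$ has at most $(1/2-\delta)j$ ones.
\end{itemize}
Goodness does not depend on $z$.

Fix a design. A pool of size $w$ is $\A$-negative with probability at most $\e^{-w|\A|/n}$. So (i) fails with probability
\[ O\Big(\frac{j^2}{n^2}\sum_tw_t^2\e^{-w_t|\A|/n}\Big)=O(j^2T/k^2)=o(1). \]
Suppose that $\A$ satisfies the conclusion of Lemma~\ref{conc}. Then the fraction $\phi$ of items outside $\A$ with $N(v)$ odd is at most $1/2-\epsilon/20$. Up to $o(1)$ in total variation, the $a_i$ are independent with mean $2\phi(1-\phi)\le1/2-2\delta$. By Hoeffding's inequality, every design is therefore good except with probability $\e^{-2\delta^2j}+o(1)$. Let $\eta$ be the $\mu$-measure of the designs that are not good. It follows that $\E\eta\le\e^{-2\delta^2j}+o(1)$.

For a good design, (i) gives $f_\X(\K_z)=\pm(-1)^{a\cdot z}$, with a sign independent of $z$. Let $\varphi_z$ be the part of the sum \eqref{state} for $\K_z$ that comes from good designs. Then
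\[ \varphi_z=\sum_a(-1)^{a\cdot z}\chi_a \]
for vectors $\chi_a$ independent of $z$, where $a$ ranges over vectors satisfying (ii). So all the $\varphi_z$ lie in one subspace of dimension at most $2^j\e^{-2\delta^2j}$. Let $\Pi$ be the projection onto it. We also have $\|\varphi_z\|\le1$ and $\|\psi_{\K_z}-\varphi_z\|^2=\eta$.

Let $M_z$ be the measurement operator for the estimate $\K_z$, so that $\sum_zM_z\le I$. Given $\A$ and the chosen items, the success probability is
\begin{align*}
2^{-j}\sum_z\big\|M_z^{1/2}\psi_{\K_z}\big\|^2
&\le2\cdot2^{-j}\sum_z\operatorname{tr}(M_z\Pi)+2\eta\\
&\le2\e^{-2\delta^2j}+2\eta .
\end{align*}
The overall success probability is thus at most $4\e^{-2\delta^2j}+o(1)$. As $j$ is arbitrary, it tends to $0$.
\end{IEEEproof}

\subsection{The algorithm for $p=0$}

\begin{IEEEproof}[Proof of Theorem \ref{simple}]
Let $T=\lceil k/\log2\rceil$. Give each item $v$ a register holding a label $x_v\in\{1,\dots,T\}$, and prepare each register in the uniform superposition $\ket u$. Compute the pools $S_t=\{v:x_v=t\}$, test them with answer bits $\ket-$, and uncompute the pools. The state becomes
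\[ T^{-n/2}\sum_x(-1)^{|\{x_v\,:\,v\in\K\}|}\ket x . \]
Measure, for each register, whether it is in the state $\ket u$. Report the items whose registers are not.

The phase does not involve the labels of nondefective items, so these are never reported. Let $v$ be defective, and let $Z$ be the number of labels not used by the other defectives. Item $v$ reverses the phase exactly when it takes one of these $Z$ labels. It is therefore missed with probability
\begin{equation}\label{miss}
\E(1-2Z/T)^2,
\end{equation}
where $Z$ is the number of empty cells when $k-1$ balls are thrown uniformly into $T$ cells.

We have $\E Z=T(1-1/T)^{k-1}$ and $\E Z(Z-1)=T(T-1)(1-2/T)^{k-1}$. These give
\[ \E Z=\frac T2+O(1),\qquad \Var Z=\frac{1-\log2}{4}\,T+O(1). \]
So \eqref{miss} equals $(1-\log2)/T+O(k^{-2})$. A union bound over the $k$ defectives proves the first claim.

With two copies, report every item that either copy reports. The probability \eqref{miss} is squared, so the error probability is $O(1/k)$.

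If there are $\kappa$ defectives rather than $k$, then $\E Z=T/2+O(|\kappa-k|+1)$. Also $\Var Z\le T$, since the cells are negatively correlated. The error probability of two copies is then
\[ O\big(\kappa((\kappa-k)^2+k)^2/k^4\big), \]
which has expectation $O(1/k)$ when $\kappa$ is binomial with mean $k$.
\end{IEEEproof}

This proves part 1 of Theorem~\ref{main} for $p=0$. For $p\ge1/2$ we have $c(p)=1/2$, and part 1 is van Dam's theorem \cite{vandam}: $n/2+O(\sqrt n)$ parallel individual tests recover any $\K$ with probability at least $0.95$.

\subsection{The algorithm for $0<p<1/2$}

Independent labels give pools of varying sizes, which is wasteful when $p>0$. We use the pool sizes of Lemma~\ref{line} instead, and decode all items jointly. Put $\theta=p/q$.

We need some standard facts about functions on the $k$-subsets of an $n$-set, for $k\le n/2$ (see \cite{filmus}). With the counting inner product, this space is an orthogonal sum of irreducible, pairwise nonisomorphic representations $V_0,\dots,V_k$ of the symmetric group, where
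\[ \dim V_i=\binom n{k-i}-\binom n{k-i-1}. \]
Let $(Lf)(\A)=\sum_{v\notin\A}f(\A\cup\{v\})$. The subspaces $L^rV_i$ are mutually orthogonal, and for $f\in V_i$,
\begin{equation}\label{lower}
\|L^rf\|^2=\|f\|^2\prod_{t=0}^{r-1}(i-t)(n-2k+i+t+1).
\end{equation}

Let $P_i$ be the projection onto $V_i$. Define two probability distributions by
\[ \pi_i=\dim V_i\Big/\binom nk,\qquad \rho_i(\X)=\|P_if_\X\|^2\Big/\binom nk . \]
For fixed $i$ we have $\pi_i\to(1-\theta)\theta^i$.

\begin{lemma}\label{pgm}
Suppose $\mu$ is invariant under permutations of the items, and let $\rho_i=\sum_\X\mu(\X)\rho_i(\X)$. Then there is a measurement that identifies every $\K$ from \eqref{state} with probability $\big(\sum_i\sqrt{\pi_i\rho_i}\big)^2$.
\end{lemma}

\begin{IEEEproof}
The Gram matrix of the states \eqref{state} is $\Gamma=\sum_\X\mu(\X)f_\X f_\X^\top$. It commutes with all permutations, so it acts on $V_i$ as a scalar. Taking the trace on $V_i$ shows that this scalar is $\rho_i/\pi_i$.

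The square-root measurement identifies $\K$ with probability $((\Gamma^{1/2})_{\K\K})^2$; see \cite{HW} or \cite[Section 3]{AM}. Every diagonal entry of $P_i$ equals $\pi_i$, and the result follows.
\end{IEEEproof}

We therefore want $\rho$ to be close to a geometric distribution. We will use a family of designs indexed by a real number $b$.

Take the solution $(x_w)$ of Lemma~\ref{line}. It uses at most two pool sizes, which are consecutive and lie between $2$ and $\ell+1$. The numbers $y_w=2x_wq^{w-1}$ sum to $1$. Put
\[ \bar w=\sum_wy_ww,\qquad \tau=q\bar w=2\sum_wx_wwq^w . \]

Start with $\lfloor nx_w/w\rfloor$ disjoint pools of each size $w$, and consider the quantity
\[ B=n-k-2\sum_tw_t(1-k/n)^{w_t}, \]
which is then $o(n)$. Deleting a pool increases $B$, and splitting a pool into individual tests decreases it. In both cases the change is bounded above and below by positive constants. So, for each $|b|\le\log n$, we can change $o(n)$ pools to obtain a design $\X_b$ with $B=b\sqrt n+O(1)$. It has $(c(p)+o(1))n$ tests, uniformly in $b$. For $|b|>\log n$, put $\X_b=\X_0$.

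Define the Hermite polynomials $H_r$ by
\[ \sum_{r\ge0}H_r(\xi)\frac{x^r}{r!}=\e^{\xi x-\tau x^2/2}. \]
Mehler's formula states that, for $0\le t<1/\tau$,
\begin{equation}\label{mehler}
\sum_{r\ge0}H_r(\xi)^2\frac{t^r}{r!}=\frac1{\sqrt{1-\tau^2t^2}}\exp\Big(\frac{t\xi^2}{1+\tau t}\Big).
\end{equation}

\begin{lemma}\label{moments}
Fix $b$. The distribution $\rho(\X_b)$ converges to that of a random variable $I$ with factorial moments
\[ \E\,I(I-1)\cdots(I-r+1)=\Big(\frac\theta{1-2p}\Big)^r\E H_r(\xi)^2 . \]
Here $\xi$ is normal with mean $b$ and variance
\[ \sigma^2=q\Big(2\bar w-2\sum_wy_wwq^w-p\bar w^2\Big). \]
Furthermore, $\sigma^2\le(\tau+q)/2$.
\end{lemma}

\begin{IEEEproof}
Write $f=f_{\X_b}$, fix $r$, and let $\A$ be a uniformly random set of $k-r$ items. Adding items to $\A$ reverses the phase once for each $\A$-negative pool that they meet. The pools are disjoint, so $(L^rf)(\A)/f(\A)$ is $r!$ times the coefficient of $z^r$ in
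\[ (1+z)^{n-|\A|-U(\A)}\prod_{t\ \A\text{-negative}}\big(2-(1+z)^{w_t}\big). \]
Put
\[ \xi_n=\frac{n-|\A|-2U(\A)}{\sqrt n},\qquad \tau_n=\frac2n\sum_{t\ \A\text{-negative}}w_t^2 . \]
Substitute $z=x/\sqrt n$, and use $\log(2-\e^s)=-s-s^2+O(s^3)$. The logarithm of the product becomes $\xi_nx-\tau_nx^2/2$, plus a power series each of whose coefficients is $O((1+|\xi_n|)/\sqrt n)$. The variable $\tau_n$ is bounded and tends to $\tau$ in probability. Hence
\begin{equation}\label{herm}
n^{-r/2}\frac{(L^rf)(\A)}{f(\A)}=H_r(\xi_n)+\zeta_n(1+|\xi_n|)^r,
\end{equation}
where $\zeta_n$ is bounded and tends to $0$ in probability.

We next find the limit of $\xi_n$. Let $\A'$ contain each item independently with probability $k/n$. Obtain $\A$ from it by adding or removing uniformly random items, one at a time. This takes $O(\sqrt n)$ steps in probability, and each step changes $U$ by a bounded amount. With probability $1-o(1)$, the conditional mean of the change is $-\bar w/2+o(1)$ at every addition and $\bar w/2+o(1)$ at every removal. Indeed, by the law of large numbers, both have magnitude $\sum_wx_wwq^{w-1}+o(1)$. The martingale fluctuations are $O(n^{1/4})$ in probability, so
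\[ U(\A)=U(\A')+\frac{\bar w}2(|\A'|-k)+o(\sqrt n) \]
in probability.

Apart from the error term, the right side is a sum of independent bounded terms, one for each pool and each untested item. We have
\begin{align*}
\Var U(\A')&\sim n\sum_wx_wwq^w(1-q^w),\\
\operatorname{Cov}(U(\A'),|\A'|)&\sim-np\tau/2,
\end{align*}
and $\Var|\A'|\sim npq$. So the sum has variance $n\sigma^2/4+o(n)$. By the central limit theorem and the choice of $B$, the variable $\xi_n$ converges in distribution to $\xi$.

Exchanging one element of $\A$ changes $U(\A)$ by a bounded amount, and $\E\xi_n=b+o(1)$. By Azuma's inequality, all moments of $\xi_n$ are bounded. It now follows from \eqref{herm} that
\[ n^{-r}\,\E(L^rf)(\A)^2\to\E H_r(\xi)^2 . \]

On the other hand, let $I_n$ have distribution $\rho(\X_b)$. By \eqref{lower},
\begin{multline*}
\E\prod_{t=0}^{r-1}(I_n-t)(n-2k+I_n+t+1)\\
=\frac{\binom n{k-r}}{\binom nk}\,\E(L^rf)(\A)^2 .
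\end{multline*}
The ratio of binomial coefficients tends to $\theta^r$. Divide by $(n-2k)^r$. This shows first that every moment of $I_n$ is bounded, and then that the factorial moments have the stated limits. By \eqref{mehler}, their exponential generating function is finite near $0$. The method of moments now gives convergence in distribution.

Finally, $\sigma^2\le(\tau+q)/2$ is equivalent to
\begin{equation}\label{varineq}
3\bar w-4\sum_wy_wwq^w-2p\bar w^2\le1 .
\end{equation}
Since $y$ is supported on two consecutive integers, $\bar w^2\ge\sum_wy_ww^2-1/4$. So the left side of \eqref{varineq} is at most
\[ \frac p2+\sum_wy_ww\,(3-4q^w-2pw). \]
For $w\ge2$, the convex function $p\mapsto4q^w+2pw$ is least when $q^{w-1}=1/2$. Its value there is $2+2p(w-1)$, which is at least $3$ by Bernoulli's inequality. This proves \eqref{varineq}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}, part 1, for $0<p<1/2$]
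Let $b$ be normal with mean $0$ and variance $(\tau+q)/2-\sigma^2$, which is nonnegative by Lemma~\ref{moments}. Let $\mu$ be the distribution of the design $\X_b$ after a uniformly random permutation of the items. Every design in its support has at most $(c(p)+o(1))n$ tests.

By dominated convergence, $\rho$ converges to the distribution of a variable $I$ as in Lemma~\ref{moments}, but with $\xi$ normal of mean $0$ and variance $(\tau+q)/2$. The expectation of \eqref{mehler} for this $\xi$ is $((1-qt)(1-\tau t))^{-1/2}$. Hence, for small $t\ge0$,
\[ \E(1+t)^I=\frac1{\sqrt{(1-a_0t)(1-a_1t)}}, \]
where $a_0=p/(1-2p)$ and $a_1=\bar wa_0$.

Let $\nu_a$ be the negative binomial distribution
\[ \nu_a(i)=\frac1{\sqrt{1+a}}\binom{2i}i\Big(\frac a{4(1+a)}\Big)^i, \]
for which the corresponding generating function is $(1-at)^{-1/2}$. We have shown that $\rho\to\nu_{a_0}*\nu_{a_1}$. The geometric limit of $\pi$ has generating function $(1-a_0t)^{-1}$, so $\pi\to\nu_{a_0}*\nu_{a_0}$.

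By Cauchy--Schwarz, convolving two distributions with a common third one cannot decrease the sum $\sum_i\sqrt{\pi_i\rho_i}$. By Lemma~\ref{pgm} and Fatou's lemma, the limit inferior of the success probability is therefore at least
\[ \Big(\sum_i\sqrt{\nu_{a_0}(i)\nu_{a_1}(i)}\Big)^2=\frac1\Lambda, \]
where $\Lambda=\sqrt{(1+a_0)(1+a_1)}-\sqrt{a_0a_1}$.

It remains to show that $\Lambda^2\le2$. Using $a_1\ge a_0$ and $a_0/(1+a_0)=\theta$, we have
\begin{align*}
\sqrt{\Lambda^2-1}&=\frac{a_1-a_0}{\sqrt{a_1(1+a_0)}+\sqrt{a_0(1+a_1)}}\\
&\le\frac{\sqrt{a_1}-\sqrt{a_0}}{\sqrt{1+a_0}}=\sqrt\theta\,(\sqrt{\bar w}-1).
\end{align*}
Since $\bar w\le\ell+1$ and $\ell\ge2$, we have $(\sqrt{\bar w}-1)^2\le\ell-1$. Thus
\[ \Lambda^2\le1+\theta(\ell-1)\le(1+\theta)^{\ell-1}=q^{-(\ell-1)}\le2, \]
which completes the proof.
\end{IEEEproof}

\section{Closing remarks}

We have found the threshold for one round of quantum group testing whenever $k\to\infty$ and $k/n$ tends to a limit below $1$. The optimal algorithms superpose designs in which each item is tested at most once, as in the first stage of Dorfman's procedure \cite{dorfman}. The disguise bound of \cite{aldridge}, which classically shows that pooling is useless in the linear regime, identifies the best pool sizes in the quantum problem.

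Theorem~\ref{main} concerns bounded error. For error tending to zero and $p<1/2$, our results place the optimal number of tests between $\gamma(p)k$ and $2k/\log2$, to first order. We have not determined its value. For $0<p<1/2$ we have also not shown that the measurement in Lemma~\ref{pgm} can be performed in polynomial time. The efficient algorithm of Theorem~\ref{simple} uses more tests by a factor $1+O(p)$.

Finally, the cancellation behind our algorithms requires the number of defectives to be known to within $O(\sqrt k)$. The converse applies unchanged when only an upper bound $k$ is known. It is open whether $O(k)$ tests then suffice.

\end{document}
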